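# A Short Convergence Proof for Learning-Based Risk-Sensitive Value Iteration

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Cui, Pang, and Jiang proposed a value iteration algorithm that learns a risk-sensitive linear feedback gain from noisy trajectories. Their main theorem states that the learned gain is nearly optimal for a suitable stopping time and sufficiently many trajectories. This paper gives a short, self-contained proof in their setting: the cost weights are positive definite, the algebraic Riccati equation has a positive definite solution, and the trajectories are independent, identically distributed, square integrable, and satisfy a rank condition. The conclusion holds almost surely. One matrix identity shows that the exact iteration converges, for either sign of the risk parameter. Gronwall's inequality on one finite interval then carries the result over to the learned iteration. No comparison theorem, implicit function theorem, Lyapunov function, or closed-loop stability is needed. As a supplement, we recover their infinite-horizon robustness theorem, using in addition that the Riccati equation has a positive definite solution for some larger risk parameter.**

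## I. INTRODUCTION

Risk-sensitive control, introduced by Jacobson [2], replaces an expected quadratic cost by an exponential one, so that the variability of the cost also matters. For linear systems, the optimal gain comes from an algebraic Riccati equation whose quadratic term may be indefinite. Cui, Pang, and Jiang [1] proposed that the nervous system learns this gain by value iteration, with the unknown coefficients replaced by estimates from sampled movements. Their main theorem [1, Theorem 2] asserts that this procedure returns a nearly optimal gain.

In [1], that theorem is stated without a separate proof, and we know of no later one. The route prepared there has two stages. First, convergence of the exact iteration is quoted from game theory [3, Theorem 9.7] in the risk-averse case and from linear quadratic theory [4] in the risk-seeking case. Second, robustness to small errors over an infinite horizon [1, Theorem 1] is derived from the implicit function theorem, a Riccati comparison theorem, and trace bounds. To finish along this route, one must still bound the learning error, which depends on the iterate itself. For the risk-neutral problem, Bian and Jiang [5, Theorem 3.8] handle such errors in a related iteration by means of a converse Lyapunov theorem.

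In this paper, both stages are shortened. For the first, we write the iterate as $\Pi-Z^{-1}$, where $\Pi$ is any positive definite solution of the algebraic equation. Then $Z$ solves a linear equation and is increasing, whatever the sign of the quadratic term. This gives global existence and convergence together. For the second, we fix the stopping time before the number of trajectories, as the theorem permits. The infinite-horizon analysis then reduces to one application of Gronwall's inequality.

The ingredients are classical. Linearizing a Riccati equation by inverting its difference from a particular solution is an old device; see [6], [7] for the matrix case. Deducing monotonicity from the definiteness of the initial derivative is an idea of Poubelle, Petersen, Gevers, and Bitmead [8]. Convergence with an indefinite quadratic term is studied in [3], [9]. Finite-interval continuity appears as one step in the proof of [5, Theorem 3.4]. Our contribution is to combine these ideas into a complete proof that quotes no convergence or perturbation result from Riccati theory.

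Section II states and proves the main theorem. Section III, which that proof does not use, treats the infinite horizon. Section IV concludes the paper.

*Notations:* $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\preceq$ and equipped with the Frobenius norm $\|\cdot\|_F$. The Euclidean norm is $\|\cdot\|$. The vector $\operatorname{vecs}(X)$ lists the upper triangle of a symmetric matrix $X$, with off-diagonal entries multiplied by $\sqrt2$, so that $\operatorname{vecs}(X)^T\operatorname{vecs}(Y)=\operatorname{Tr}(XY)$. The superscripts $\dagger$ and $\mathsf H$ denote the pseudoinverse and the conjugate transpose. A dot denotes $\mathrm d/\mathrm ds$.

## II. CONVERGENCE OF REINFORCEMENT LEARNING

### A. Risk-Sensitive Optimal Control

The system in [1] is

$$
\mathrm dx=(Ax+Bu)\,\mathrm dt+\sum_{k=1}^{q}C_ku\,\mathrm dw_k+D\,\mathrm d\zeta, \tag{1}
$$

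where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w_1,\dots,w_q,\zeta$ are independent standard Brownian motions. Fix $Q\succ0$, $R\succ0$, and a risk parameter $\alpha\in\mathbb R$. The target is the optimal controller, for (1) without control-dependent noise, under the cost

$$
\lim_{\tau\to\infty}\frac{2}{\alpha\tau}\log\mathbb E\exp\Big(\frac\alpha2\int_0^\tau (x^TQx+u^TRu)\,\mathrm dt\Big),
$$

where $\alpha=0$ is understood as a limit. Put $S=BR^{-1}B^T-\alpha DD^T$ and

$$
\mathcal R(X)=A^TX+XA+Q-XSX. \tag{2}
$$

*Assumption 1:* The equation $\mathcal R(X)=0$ has a positive definite solution.

This is part of the problem formulation in [1], where it is taken to hold for every $\alpha$ below a critical value $\alpha_\infty$. Let $P^*$ be the least positive definite solution, whose existence is shown in Lemma 1. The gain to be learned is

$$
K^*=R^{-1}B^TP^*. \tag{3}
$$

*Remark 1:* In [1], $P^*$ is described as the unique positive definite solution. When uniqueness holds, the two definitions agree, but it can fail. For $n=1$, $A=-2$, $Q=3$, $B=R=D=1$, and $\alpha=2$, both $1$ and $3$ are solutions. Remark 2 shows that our definition also agrees with the usual choice of the stabilizing solution.

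### B. Exact and Inexact Value Iteration

Exact value iteration is the initial value problem

$$
\dot P=\mathcal R(P),\qquad P(0)=0. \tag{4}
$$

*Lemma 1:* Under Assumption 1, the solution of (4) exists on $[0,\infty)$ and converges. Its limit $P^*$ is the least positive definite solution of $\mathcal R(X)=0$.

*Proof:* Let $\Pi\succ0$ satisfy $\mathcal R(\Pi)=0$, and put $A_\Pi=A-S\Pi$. Expanding (2) gives

$$
\mathcal R(\Pi-Y)=-A_\Pi^TY-YA_\Pi-YSY,\qquad Y\in\mathbb S^n. \tag{5}
$$

Hence, for every invertible $Z\in\mathbb S^n$,

$$
Z\,\mathcal R(\Pi-Z^{-1})\,Z=-A_\Pi Z-ZA_\Pi^T-S. \tag{6}
$$

Define $Z(s)\in\mathbb S^n$ for all $s\ge0$ by the linear equation

$$
\dot Z=-A_\Pi Z-ZA_\Pi^T-S,\qquad Z(0)=\Pi^{-1}.
$$

By (6), $\dot Z(0)=\Pi^{-1}\mathcal R(0)\Pi^{-1}=\Pi^{-1}Q\Pi^{-1}$. Since $\ddot Z=-A_\Pi\dot Z-\dot ZA_\Pi^T$, we obtain

$$
\dot Z(s)=e^{-A_\Pi s}\,\Pi^{-1}Q\Pi^{-1}\,e^{-A_\Pi^Ts}\succ0. \tag{7}
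$$

Thus $Z(s)\succ0$ for all $s\ge 0$. Set $P=\Pi-Z^{-1}$. Then $P(0)=0$ and, by (6) again,

$$
\dot P=Z^{-1}\dot ZZ^{-1}=\mathcal R(P).
$$

So $P$ is the solution of (4). It satisfies $\dot P\succ0$ and $P\prec\Pi$, and therefore converges to a matrix $P^*$ with $0\prec P^*\preceq\Pi$. The derivative $\dot P$ tends to $\mathcal R(P^*)$, which must vanish because $P$ is bounded. Finally, (4) does not involve $\Pi$, so $P^*\preceq\Pi$ for every positive definite solution $\Pi$. ∎

*Remark 2:* If $A_\Pi$ is Hurwitz, then $e^{A_\Pi s}$ is bounded on $[0,\infty)$, so (7) is bounded below by a positive multiple of the identity. Hence $Z(s)^{-1}\to0$ and $\Pi=P^*$.

Next, consider the inexact iteration

$$
\dot P_\Delta=\mathcal R(P_\Delta)+\Delta(s,P_\Delta),\qquad P_\Delta(0)=0. \tag{8}
$$

The error $\Delta(s,X)\in\mathbb S^n$ is either a polynomial in the entries of $X$ or a bounded measurable function of $s$. In both cases, (8) has a unique solution, which continues as long as it stays bounded. Let $\mathcal B\subset\mathbb S^n$ be the closed ball about $0$ of radius $1+\sup_s\|P(s)\|_F$. Let $c$ be a Lipschitz constant of $\mathcal R$ on $\mathcal B$, and write

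$$
\|\Delta\|_{\mathcal B}=\sup\{\|\Delta(s,X)\|_F: s\ge0,\ X\in\mathcal B\}.
$$

*Lemma 2:* Under Assumption 1, if $s_f>0$ and $\|\Delta\|_{\mathcal B}\,s_fe^{cs_f}<1$, then $P_\Delta$ exists on $[0,s_f]$ and

$$
\|P_\Delta(s_f)-P(s_f)\|_F\le\|\Delta\|_{\mathcal B}\,s_fe^{cs_f}.
$$

*Proof:* Put $\delta=\|P_\Delta-P\|_F$. As long as $s\le s_f$ and $P_\Delta$ has remained in $\mathcal B$,

$$
\delta(s)\le\|\Delta\|_{\mathcal B}\,s_f+c\int_0^s\delta(t)\,\mathrm dt .
$$

Gronwall's inequality gives $\delta(s)\le\|\Delta\|_{\mathcal B}\,s_fe^{cs_f}<1$. Thus $P_\Delta$ cannot reach the boundary of $\mathcal B$ by time $s_f$, and the bound holds on all of $[0,s_f]$. ∎

### C. Learning-Based Value Iteration

We now recall the algorithm of [1]. Fix times $t_1<\dots<t_M$, an initial state $x(t_1)$, and a progressively measurable input with $\mathbb E\int_{t_1}^{t_M}\|u\|^2\mathrm dt<\infty$. The data are $L$ independent copies of the resulting trajectory $(x,u)$. With $z=[x^T,u^T,1]^T$ and $X\in\mathbb S^n$, Itô's formula reads

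$$
\mathrm d(x^TXx)=z^T\theta(X)z\,\mathrm dt+2x^TX\Big(\sum_kC_ku\,\mathrm dw_k+D\,\mathrm d\zeta\Big), \tag{9}
$$

where $\theta$ is the linear map

$$
\theta(X)=\begin{bmatrix}A^TX+XA&XB&0\\ B^TX&\sum_kC_k^TXC_k&0\\0&0&\operatorname{Tr}(D^TXD)\end{bmatrix}.
$$

We write $\theta_{xx}$ and $\theta_{xu}$ for the first two blocks of the first row.

Variation of constants and Doob's inequality give $\mathbb E\sup_{[t_1,t_M]}\|x\|^2<\infty$. The quadratic variation of the stochastic integral in (9) has square root at most a constant times $\sup\|x\|\,\big(\int(1+\|u\|^2)\,\mathrm dt\big)^{1/2}$, which is integrable by the Cauchy–Schwarz inequality. By the Burkholder–Davis–Gundy inequality, that integral is a martingale. Integrating (9) over each $[t_j,t_{j+1}]$ and taking expectations therefore gives

$$
\Phi_M\operatorname{vecs}(\theta(X))=\Psi_M\operatorname{vecs}(X), \tag{10}
$$

where the $j$th rows of $\Phi_M$ and $\Psi_M$, for $1\le j<M$, are the expectations of

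$$
\int_{t_j}^{t_{j+1}}\operatorname{vecs}(zz^T)^T\mathrm dt
\quad\text{and}\quad
\operatorname{vecs}\big(x(t_{j+1})x(t_{j+1})^T-x(t_j)x(t_j)^T\big)^T .
$$

The following is [1, Assumption 1].

*Assumption 2:* The columns of $\Phi_M$ are linearly independent.

Let $\hat\Phi_{M,L}$ and $\hat\Psi_{M,L}$ be obtained by replacing the expectations with averages over the $L$ trajectories. Define the linear map $\hat\theta$ by

$$
\operatorname{vecs}(\hat\theta(X))=\hat\Phi_{M,L}^\dagger\hat\Psi_{M,L}\operatorname{vecs}(X), \tag{11}
$$

and put

$$
\hat{\mathcal R}(X)=\hat\theta_{xx}(X)+Q-\hat\theta_{xu}(X)R^{-1}\hat\theta_{xu}(X)^T+\alpha XDD^TX. \tag{12}
$$

Algorithm 1 of [1] solves

$$
\dot{\hat P}=\hat{\mathcal R}(\hat P),\qquad\hat P(0)=0 \tag{13}
$$

up to a stopping time $s_f$ and returns $\hat K(s_f)=R^{-1}\hat\theta_{xu}(\hat P(s_f))^T$. All hatted quantities depend on $L$.

The main theorem is [1, Theorem 2]. As the data are random, the threshold $L^*$ depends on the sample, and we make the almost-sure qualifier explicit.

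*Theorem 1:* Let Assumptions 1 and 2 hold. For every $\varepsilon>0$, there is a deterministic $s_0>0$ with the following property. For each $s_f\ge s_0$, there is almost surely a finite $L^*$ such that, for all $L>L^*$, the solution of (13) exists on $[0,s_f]$ and

$$
\|\hat K(s_f)-K^*\|_F\le\varepsilon. \tag{14}
$$

*Proof:* By Lemma 1, choose $s_0$ so that

$$
\|R^{-1}B^TP(s)-K^*\|_F\le\varepsilon/2\quad\text{for all }s\ge s_0, \tag{15}
$$

and fix $s_f\ge s_0$.

By the strong law of large numbers, $\hat\Phi_{M,L}\to\Phi_M$ and $\hat\Psi_{M,L}\to\Psi_M$ almost surely. Fix a sample for which this holds. Near a matrix of full column rank, $\Phi^\dagger=(\Phi^T\Phi)^{-1}\Phi^T$ is continuous. Hence (10) and (11) give $\hat\theta\to\theta$ as linear maps.

Replacing $\hat\theta$ by $\theta$ in (12) yields $\mathcal R$, so $\|\hat{\mathcal R}-\mathcal R\|_{\mathcal B}\to0$. Apply Lemma 2 with $\Delta=\hat{\mathcal R}-\mathcal R$. It shows that $\hat P$ exists on $[0,s_f]$ for all large $L$, and that $\hat P(s_f)\to P(s_f)$. Therefore

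$$
\hat K(s_f)\to R^{-1}\theta_{xu}(P(s_f))^T=R^{-1}B^TP(s_f)\qquad(L\to\infty).
$$

Together with (15), this proves (14). ∎

## III. ROBUSTNESS OVER AN INFINITE HORIZON

The proof of the main theorem is complete. This section shows that Lemmas 1 and 2 also lead to the robustness theorem [1, Theorem 1]. Here we use the strict inequality $\alpha<\alpha_\infty$ imposed in [1], in the following form.

*Assumption 3:* Assumption 1 also holds with $\alpha$ replaced by some $\beta>\alpha$.

### A. Stability of the Limit

The next fact is standard in $\mathscr H_\infty$ theory. We include a direct proof.

*Lemma 3:* Under Assumptions 1 and 3, the matrix $A_*=A-SP^*$ is Hurwitz.

*Proof:* Take $\Pi=P^*$ in the proof of Lemma 1. Then $Z(s)^{-1}=P^*-P(s)\to0$, so $y^{\mathsf H}Z(s)y\to\infty$ for every $y\ne0$. If $A_*^Ty=\lambda y$ with $y\neq0$, then (7) gives

$$
y^{\mathsf H}\dot Z(s)y=e^{-2s\operatorname{Re}\lambda}\,y^{\mathsf H}\dot Z(0)y .
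$$

The integral of this function diverges, so $\operatorname{Re}\lambda\le0$.

Suppose that $A_*v=i\omega v$ with $\omega$ real and $v\ne0$, and put $g=P^*v$. The equation $\mathcal R(P^*)=0$ can be written in the two forms

$$
A^TP^*+P^*A_*+Q=0,\qquad A_*^TP^*+P^*A_*+Q+P^*SP^*=0 .
$$

They give, respectively,

$$
A^Tg=-i\omega g-Qv,\qquad g^{\mathsf H}Sg=-v^{\mathsf H}Qv<0. \tag{16}
$$

Let $\Pi_\beta\succ0$ solve the Riccati equation with parameter $\beta$, and put $\xi=\Pi_\beta^{-1}g$. Note that $\xi^{\mathsf H}g$ is real. Multiplying that equation by $\xi^{\mathsf H}$ and $\xi$ and using (16), we find

$$
\begin{aligned}
0&=2\operatorname{Re}(\xi^{\mathsf H}A^Tg)+\xi^{\mathsf H}Q\xi-g^{\mathsf H}Sg+(\beta-\alpha)\|D^Tg\|^2\\
&=(\xi-v)^{\mathsf H}Q(\xi-v)+(\beta-\alpha)\|D^Tg\|^2 .
\end{aligned}
$$

Hence $D^Tg=0$, so $g^{\mathsf H}Sg=g^{\mathsf H}BR^{-1}B^Tg\ge0$. This contradicts (16). ∎

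### B. Error Bounds Uniform in Time

The local Lyapunov estimate below is the usual one; compare [5, Proposition 3.3].

*Theorem 2:* Let Assumptions 1 and 3 hold. For every $\varepsilon>0$, there are $s_1>0$ and $d>0$ such that, whenever $\|\Delta\|_{\mathcal B}\le d$, the solution of (8) exists on $[0,\infty)$ and

$$
\|P_\Delta(s)-P^*\|_F\le\varepsilon\quad\text{for all }s\ge s_1 .
$$

*Proof:* By Lemma 3,

$$
V(Y)=\int_0^\infty\|e^{A_*^Tt}Ye^{A_*t}\|_F^2\,\mathrm dt
$$

is a positive definite quadratic form on $\mathbb S^n$. Its derivative at $Y$ in the direction $A_*^TY+YA_*$ is $-\|Y\|_F^2$. By (5), the error $Y=P^*-P_\Delta$ satisfies $\dot Y=A_*^TY+YA_*+YSY-\Delta$. Hence there is $\kappa>0$, independent of $\Delta$ and $d$, such that

$$
\dot V\le-\|Y\|_F^2+\kappa\|Y\|_F\big(\|Y\|_F^2+d\big) \tag{17}
$$

for almost every $s$ with $P_\Delta(s)\in\mathcal B$.

Choose $\eta>0$ so that $V(Y)\le2\eta$ implies $\|Y\|_F\le\min\{\varepsilon,1,1/(2\kappa)\}$, and hence $P^*-Y\in\mathcal B$. Let $\rho>0$ be the minimum of $\|Y\|_F$ over $V(Y)\ge\eta$. If $d\le\rho/(2\kappa)$, then (17) gives $\dot V\le0$ whenever $\eta\le V\le2\eta$. Thus, once $V\le\eta$, this inequality persists and the solution continues for all time.

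By Lemma 1, choose $s_1>0$ with $V(P^*-P(s_1))<\eta$. By Lemma 2, after decreasing $d$, the solution $P_\Delta$ exists on $[0,s_1]$ and $V(P^*-P_\Delta(s_1))<\eta$. ∎

When $\Delta$ depends only on $s$, Theorem 2 gives [1, Theorem 1]. It also applies to the learning error.

*Corollary 1:* Under Assumptions 1–3, one can choose $s_0$ in Theorem 1 so that, almost surely, a single $L^*$ serves for all $s_f\ge s_0$.

*Proof:* We have

$$
\hat K(s)-K^*=R^{-1}B^T(\hat P(s)-P^*)+R^{-1}(\hat\theta_{xu}-\theta_{xu})(\hat P(s))^T .
$$

Apply Theorem 2 to $\Delta=\hat{\mathcal R}-\mathcal R$, with a tolerance small enough that $\hat P(s)\in\mathcal B$ and the first term has norm at most $\varepsilon/2$. Almost surely, this holds for all large $L$ and all $s\ge s_0:=s_1$. The second term then tends to zero uniformly in $s\ge s_0$, because $\hat\theta\to\theta$ uniformly on $\mathcal B$. ∎

## IV. CONCLUSION

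Under the solvability and rank assumptions of [1], the convergence theorem for learning-based risk-sensitive value iteration follows from identity (6), Gronwall's inequality, and the strong law of large numbers. The same argument covers risk-averse, risk-neutral, and risk-seeking costs. Stability analysis enters only in the supplementary bounds that are uniform in the stopping time.
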